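# Two modes give an input-to-state stable multi-observer when a robust observer gain exists but is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid multi-observer of Petri, Postoyan, Astolfi, Nešić and Andrieu is input-to-state stable when one of its modes uses a gain that satisfies a Lyapunov condition, the output map satisfies a Lipschitz-type condition, and the discount rate does not exceed the Lyapunov decay rate. We show that, under the same two conditions, the gain only has to exist. We construct a supervisor with two modes that uses no information on the gain, the Lyapunov function, the decay rate or the size of the perturbations. With its clock started at zero and with positive weights and initial costs, it guarantees the same input-to-state stability estimate. Convergence is exponential for a suitable schedule, and the bound on the Lyapunov function is linear up to a logarithmic factor. Further modes with arbitrary gains can be added to improve performance. We also prove that no plant-independent supervisor achieves this property with one mode, or with all of its modes bounded.

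## I. Introduction

Most observers reconstruct the state of a dynamical system by correcting a copy of its model with an output injection term [3]. For a nonlinear system, the hard step is often to find a gain for which the estimation error is provably robustly stable. The available conditions are conservative, and they involve quantities, such as Lipschitz constants, that may be out of reach for a complex model.

Petri et al. [1] reduced this difficulty to the design of a single gain. They run a nominal observer together with copies of it, called modes, whose gains are arbitrary, and they select a mode with a small discounted cost. Their main theorem [1, Theorem 1] is an input-to-state stability (ISS) estimate for the selected mode. The journal version [2] adds an average dwell-time and conditions for a strict decrease of the cost. Both works require a certified gain in the bank and a lower bound on its decay rate.

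A known robust observer is also the starting point for uniting observers [4] and for suboptimal moving horizon estimation [5]. Full information estimation needs no observer, but it solves optimization problems online, with a cost matched to a detectability estimate [6]. The adaptive designs in [7], [8] tune a scalar high-gain parameter for triangular systems.

This paper proves the estimate of [1, Theorem 1] without a known nominal observer. We keep the two assumptions of [1] and impose no additional structure on the plant. The contributions are the following.

- The gain in the Lyapunov assumption is unknown and may be any matrix. One supervisor works for all plants of given dimensions that satisfy the two assumptions.
- The discount rate may be any positive number, provided that any optional modes are reset when their cost becomes large.
- Two modes suffice. They are also necessary for a plant-independent supervisor, already for scalar plants.

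To our knowledge, no such result is available in the literature. It comes with restrictions. The supervisor contains a clock that starts at zero, both weights of the cost and the initial costs must be positive, and the bound loses a logarithmic factor. The constants may be very large.

The modes, the cost, the selection criterion and the comparison between the Lyapunov function and the cost come from [1]. Searching through a dense set of gains goes back to Mårtensson [9] in adaptive control; see also [10], and [11] for switching control without a known noise bound. Letting a scale variable rise and fall to cope with disturbances of unknown size is used in quantized control [12].

The difficulty here is that noise and a poor gain cannot be told apart. The search can therefore never stop, and yet ISS requires the error to stay small when the noise is small. We resolve this by assigning the candidate gains to a two-sided sequence of cost levels. Suitable gains then form barriers at both large and small scales, and a second mode moves the estimate below these barriers.

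Section II fixes the notation and Section III states the problem. Sections IV and V describe the scheme, Section VI contains the results, and Section VII treats an example. Section VIII concludes, and the proofs are in the Appendix.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\|v\|_{[s,t]}$ for the essential supremum of $|v|$ on $[s,t]$. Upper limits of measurable signals are also understood in the essential sense. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. The set $\mathcal L_{\mathcal U}$ consists of the measurable, locally essentially bounded signals with values in $\mathcal U$. The left limit of $z$ at $t$ is $z(t^-)$.

We use the functions
$$\chi(s):=s(1+|\ln s|),\qquad \zeta(s):=2+\ln(1+|\ln s|),\qquad s>0 .$$
With $\chi(0):=0$, we have $\chi\in\mathcal K_\infty$. Moreover, $\zeta(ss')\le\zeta(s)\zeta(s')$.

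A nondecreasing function $G$ on $\mathbb R_{\ge0}$ with $G(0)=0$ is called *almost linear* if, for some $C>0$,
$$s\le G(s)\le Cs\,\zeta(s)^C\qquad\text{for all }s>0.$$
For such a function, $\zeta(G(s))/\zeta(s)$ and $G(s)/\chi(s)$ are bounded. Hence almost linear functions are closed under composition, as well as under sums and multiplication by constants larger than one.

## III. Problem statement

Consider the plant
$$\dot x=f_p(x,u,v),\qquad y=h(x,w),\tag{1}$$
with state $x\in\mathbb R^{n_x}$, output $y\in\mathbb R^{n_y}$, known input $u\in\mathcal L_{\mathcal U}$, and unknown disturbance and noise $v\in\mathcal L_{\mathcal V}$, $w\in\mathcal L_{\mathcal W}$. We are given the observer structure
$$\dot{\hat x}=f_o\big(\hat x,u,L(y-\hat y)\big),\qquad \hat y=h(\hat x,0),\tag{2}$$
but not the gain $L\in\mathbb R^{n_L\times n_y}$. The maps $f_p$, $f_o$, $h$ are continuous. We consider solutions of (1) defined on $\mathbb R_{\ge0}$. For other solutions, the bounds below hold on their interval of existence.

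**Assumption 1.** There exist $L_\star\in\mathbb R^{n_L\times n_y}$, a continuously differentiable $V:\mathbb R^{n_x}\to\mathbb R_{\ge0}$, functions $\underline\alpha,\overline\alpha,\psi_1,\psi_2\in\mathcal K_\infty$, and constants $\alpha>0$, $\gamma\ge0$ such that, with $e=x-\hat x$,
$$\underline\alpha(|e|)\le V(e)\le\overline\alpha(|e|),\tag{3}$$
$$\begin{aligned}\big\langle\nabla V(e),\,f_p(x,u,v)-f_o\big(\hat x,u,L_\star(h(x,w)-h(\hat x,0))+d\big)\big\rangle&\\ \le-\alpha V(e)+\psi_1(|v|)+\psi_2(|w|)+\gamma|d|^2&\end{aligned}\tag{4}$$
for all $x,\hat x\in\mathbb R^{n_x}$, $d\in\mathbb R^{n_L}$, $u\in\mathcal U$, $v\in\mathcal V$ and $w\in\mathcal W$. □

This is Assumption 1 of [1], where $L_\star$ is the gain of the nominal observer and $\alpha$ is used for tuning. Our goal is an ISS estimator that uses none of the objects in Assumption 1, and no bound on them.

## IV. Hybrid estimation scheme

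The scheme has the following components:

- a *safeguard mode* (mode 1), which takes the place of the nominal observer;
- a *trial mode* (mode 2), which tests candidate gains and is never selected;
- $N\ge0$ *optional modes*, numbered $3,\dots,N+2$;
- *monitoring variables*, a *selection criterion* and a *reset rule*.

### A. Modes

Mode $k$ is system (2) with state $\hat x_k$, output $\hat y_k$ and gain $L_k$. Its error is $e_k:=x-\hat x_k$. The optional modes have arbitrary constant gains.

Modes 1 and 2 take their gains from a *library* $\Lambda_0,\Lambda_1,\dots$ whose closure contains $L_\star$. An enumeration of the rational matrices is a valid library for every plant. We set $\Gamma_0:=\Lambda_0$ and, for $j\in\mathbb Z\setminus\{0\}$,
$$\Gamma_j:=\Lambda_i\quad\text{if } j\equiv 2^i \pmod{2^{i+1}}.\tag{5}$$
Each candidate thus occurs periodically in $(\Gamma_j)_{j\in\mathbb Z}$.

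Let $1\le T_0\le T_1\le\cdots$ be an unbounded sequence, and let $t_0:=0$ and $t_{m+1}:=t_m+T_m$. The interval $[t_m,t_{m+1})$ is called *trial $m$*. During trial $m$, we take $L_2=\Gamma_m$.

### B. Monitoring variables

As in [1], each mode has the cost
$$\dot\eta_k=-\nu\eta_k+\lambda_1|y-\hat y_k|^2+\lambda_2|L_k(y-\hat y_k)|^2,\tag{6}$$
where we take $\nu,\lambda_1,\lambda_2>0$ and $\eta_k(0)>0$.

A variable $\mu$ records the peak of $\eta_1$. It starts from $\mu(0)=\eta_1(0)$ and satisfies
$$\mu(t)=\max\Big\{\mu(s),\ \max_{[s,t]}\eta_1\Big\}$$
whenever it is not reset in $(s,t]$.

Define thresholds $\theta_j$, $j\in\mathbb Z$, by
$$\theta_0:=1,\qquad \theta_j=\kappa_j\theta_{j-1},\qquad \kappa_j:=2+\ln(1+|j|).\tag{7}$$
The *level* $\ell(s)$ of $s>0$ is the integer $j$ such that $\theta_{j-1}\le s<\theta_j$. The gain of the safeguard mode is
$$L_1(t):=\Gamma_{\ell(\mu(t))}.\tag{8}$$

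Finally, $P_m$ denotes the supremum of $\eta_2$ over trial $m$, and $Q_m$ its supremum over the second half of that trial.

### C. Selection criterion

The estimate is $\hat x_\sigma$, where $\sigma\in\mathcal M:=\{1\}\cup\{3,\dots,N+2\}$. Given $\varepsilon\in(0,1)$, we keep $\sigma$ constant until $\min_{k\in\mathcal M}\eta_k\le\varepsilon\eta_\sigma$, and then replace it by a minimizer. If $N=0$, then $\sigma\equiv1$.

### D. Reset rule

We say that mode $k$ is *overwritten* by mode $i$ when $(\hat x_k,\eta_k)$ is replaced by $(\hat x_i,\eta_i)$. At time $t_{m+1}$ we test whether
$$P_m\le T_m\,\mu(t_{m+1}^-)\qquad\text{and}\qquad \ell(Q_m)<\ell\big(\mu(t_{m+1}^-)\big).\tag{9}$$
If both inequalities hold, a *handover* occurs: mode 1 is overwritten by mode 2 and $\mu$ is lowered to $Q_m$. In either case, mode 2 starts the next trial from the state of mode 1.

The first inequality limits the overshoot of the trial, so that its effect on the error has time to decay. The second prevents handovers within a level, which could otherwise build up an error that is not visible in the output.

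A parameter $r\in\{0,1\}$ governs the optional modes. If $r=1$, mode $k\ge3$ is overwritten by mode 1 as soon as $\eta_k\ge2\mu$. If $r=0$, this reset is disabled.

### E. Design guidelines

1. Choose a library, listing the most plausible gains first.
2. Choose $\nu,\lambda_1,\lambda_2>0$ and the trial lengths, for instance $T_m=2^m$.
3. Add any gains expected to perform well as optional modes, and choose $\varepsilon$.
4. Take $r=1$, unless $\nu\le\alpha$ is known.

## V. Hybrid model

Between jumps, the variables follow (1), (2), (6) and (8). A change of $\ell(\mu)$ counts as a jump. At any time $t\ge0$, the following rules are applied once, in this order.

1. If $t=t_{m+1}$ and (9) holds, a handover occurs.
2. If $t$ is the start of a trial, mode 2 is overwritten by mode 1.
3. If $r=1$, each mode $k\ge3$ with $\eta_k\ge2\mu$ is overwritten by mode 1.
4. If $\min_{k\in\mathcal M}\eta_k\le\varepsilon\eta_\sigma$, then $\sigma$ becomes a minimizer. Any optional modes may then be overwritten by mode $\sigma$, as in the reset option of [1].

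Solutions are absolutely continuous between jumps, and their value at $t$ is the value after these rules have been applied. Uniqueness is not needed. Every solution satisfies $\eta_k(t)\ge e^{-\nu t}\min_i\eta_i(0)>0$ and
$$\eta_1\le\mu,\qquad \varepsilon\eta_\sigma\le\min_{k\in\mathcal M}\eta_k,\qquad \max_{k\in\mathcal M}\eta_k\le2\mu\ \ \text{if } r=1.\tag{10}$$
Modes 1 and 2 are not affected by the optional modes or by $\sigma$.

## VI. Stability guarantees

### A. Assumption on the output map

We need Assumption 2 of [1] only with one of its noise arguments set to zero.

**Assumption 2.** There exist $\delta_1,\delta_2>0$ such that, for all $x,\hat x\in\mathbb R^{n_x}$ and $w\in\mathcal W$,
$$|h(x,w)-h(\hat x,0)|^2\le\delta_1V(x-\hat x)+\delta_2|w|^2.\tag{11}$$
□

The scheme does not use $\delta_1$ or $\delta_2$. From now on, we write
$$V_k:=V(e_k),\qquad Z_k:=V_k+\eta_k,\qquad \psi:=\psi_1(|v|)+\psi_2(|w|)+|w|^2,$$
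and $e,\eta$ denote the vectors of all the $e_k$ and all the $\eta_k$.

### B. Input-to-state stability

**Theorem 1.** Suppose that Assumptions 1 and 2 hold. Consider the scheme of Sections IV and V, either with $r=1$ and any $\nu>0$, or with $r=0$ and $\nu\in(0,\alpha]$. There exist $\beta_U\in\mathcal{KL}$, $\gamma_U\in\mathcal K_\infty$, $C>0$ and a continuous function $\varpi$ decreasing to zero, all independent of $N$ and of the optional gains, with the following properties. They hold for all inputs and all initial values $x(0)$, $\hat x_k(0)$ and $\eta_k(0)>0$.

(i) Every maximal solution is defined on $\mathbb R_{\ge0}$ and has finitely many jumps in each bounded interval.

(ii) For all $t\ge0$,
$$|(e_1,\eta_1,e_\sigma,\eta_\sigma)(t)|\le\beta_U\big(|(e(0),\eta(0))|,t\big)+\gamma_U\big(\|v\|_{[0,t]}+\|w\|_{[0,t]}\big).\tag{12}$$

(iii) For $k\in\{1,\sigma(t)\}$, and for every $k\in\mathcal M$ if $r=1$,
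$$Z_k(t)\le C\varpi(t)\,\chi\big(\max_i Z_i(0)\big)+C\chi\big(\|\psi\|_{[0,t]}\big).\tag{13}$$
If $T_m=2^m$, one can take $\varpi(t)=e^{-ct}$ for some $c>0$.

(iv) If $v$ and $w$ are bounded, then for the same $k$,
$$\limsup_{t\to\infty}Z_k(t)\le C\chi\Big(\limsup_{t\to\infty}\psi(t)\Big).$$
□

Inequality (12) is the estimate of [1, Theorem 1]. With $N=0$ and the rational library, it is obtained from two copies of (2) and a supervisor that knows only the dimensions. Item (iv) shows that past noise does no lasting damage: if the perturbations vanish asymptotically, so does the error.

**Remark 1.** When a certified gain is available, the linear bound of [1] is retained. Take $r=0$, $\nu\le\alpha$ and $L_3=L_\star$, and never overwrite mode 3. Then $\eta_\sigma\le\eta_3/\varepsilon$, and (16) and (24) below give $Z_\sigma(t)\le C(e^{-at}\max_iZ_i(0)+\|\psi\|_{[0,t]})$. □

**Remark 2.** In [1], one of $\lambda_1,\lambda_2$ may vanish. We need $\lambda_2>0$ because the library may be unbounded. The case $\lambda_1=0$ cannot be allowed with arbitrary gains, even in [1]. Indeed, take $\dot x=0$, $y=x$ and $\dot{\hat x}=L(y-\hat y)$. A mode with zero gain and zero initial cost can then remain selected forever, with a constant nonzero error. □

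Theorem 1 gives no bound on the trial mode that is uniform in time. The next result shows that this cannot be avoided.

A *plant-independent supervisor* is a causal rule that operates finitely many systems $\dot{\hat x}_k=f_o(\hat x_k,u,\iota_k)$. It chooses the injections $\iota_k$, arbitrary resets and the index $\sigma$ from the past of $u$, $y$, $\hat x_k$ and $\hat y_k$. It may have unlimited memory, but the rule and its initial conditions are the same for all $(f_p,f_o,h)$.

**Theorem 2.** Let $n_x=n_y=n_L=1$. Suppose that a plant-independent supervisor ensures $e_\sigma(t)\to0$ along all unperturbed solutions of all plants satisfying Assumptions 1 and 2. Then there is such a plant for which, with $x\equiv0$ and a constant noise, every solution on $\mathbb R_{\ge0}$ satisfies $\sup_t\max_k|e_k(t)|=\infty$. □

Hence no plant-independent supervisor with one mode is ISS on this whole class. With any finite number of modes, ISS cannot hold for all modes on the whole class.

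### C. Lyapunov properties

The proof of Theorem 1 uses two facts about a single mode. For any gain, a cost that stays small forces a small error; this adapts [1, Lemma 1] to an arbitrary $\nu$. For a suitable gain, both the error and the cost decay.

**Lemma 1.** Under Assumptions 1 and 2, there exist $c_\star\ge0$, $K\ge1$, $a\in(0,\alpha]$ and an index $i_\star$ such that the following holds on any interval $[s,t]$ on which mode $k$ is not overwritten. Whatever gains are used, $W_k:=V_k-c_\star\eta_k$ satisfies
$$\dot W_k\le-\alpha W_k+\psi+c_\star(\nu-\alpha)\eta_k\quad\text{almost everywhere},\tag{14}$$
and
$$V_k(t)\le K\Big(e^{-a(t-s)}V_k(s)+\max_{[s,t]}\eta_k+\|\psi\|_{[s,t]}\Big).\tag{15}$$
If the gain is $\Lambda_{i_\star}$ or $L_\star$, then
$$Z_k(t)\le K\big(e^{-a(t-s)}Z_k(s)+\|\psi\|_{[s,t]}\big).\tag{16}$$
□

The main step is the following estimate for $U:=V_1+\mu$.

**Proposition 1.** Suppose that Assumptions 1 and 2 hold, and let $\nu>0$. Then modes 1 and 2 are defined on $\mathbb R_{\ge0}$ and jump finitely often in bounded intervals. Moreover, there exist

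- an almost linear function $G$,
- a nonincreasing function $\omega:\mathbb R_{\ge0}\to(0,1]$ tending to zero, and
- times $s(t)\in[0,t]$ with $s(t)\to\infty$,

such that every solution satisfies, for all $t\ge0$,
$$U(t)\le G\Big(\|\psi\|_{[s(t),t]}+\omega(t)\,G\big(U(0)+\|\psi\|_{[0,t]}\big)\Big).\tag{17}$$
If $T_m=2^m$, then $\omega$ decays exponentially. □

**Remark 3.** The proofs are unchanged if $L_\star$ and the $\Lambda_i$ are bounded continuous functions of $(\hat x,u,y)$, with norms and closure taken in the supremum norm. In that setting, no constant gain has to satisfy Assumption 1. □

## VII. Case study

We illustrate the result analytically on the class
$$\dot x_i=x_{i+1}+\varphi_i(x_1,\dots,x_i,u)+v_i,\quad i=1,\dots,n,\qquad y=x_1+w,$$
where subscripts denote components and $x_{n+1}:=0$. The $\varphi_i$ are continuous, and globally Lipschitz in $x$ uniformly in $u$. They can be evaluated, but no Lipschitz constant is known. The map $f_o$ is the unperturbed model plus the injection.

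Fix a Hurwitz polynomial $s^n+k_1s^{n-1}+\dots+k_n$ and consider the high-gain vector $L(g):=(gk_1,\dots,g^nk_n)^\top$ with $g\ge1$, see [13]. In the coordinates $z_i:=g^{1-i}(x_i-\hat x_i)$, the perturbed error obeys $\dot z=gA_0z+\Delta$ plus terms linear in $(v,w,d)$. Here $A_0$ is Hurwitz and $|\Delta|\le c_\varphi|z|$, with $c_\varphi$ independent of $g$. If $RA_0+A_0^\top R=-I$ and $V=z^\top Rz$, then, for some constant $C_g$,
$$\dot V\le-(g-2c_\varphi\|R\|)|z|^2+C_g|z|(|v|+|w|+|d|).$$
Assumptions 1 and 2 therefore hold for every $g>2c_\varphi\|R\|$.

Take $\Lambda_i=L(2^i)$, $T_m=2^m$ and $N=0$. By Theorem 1, this one supervisor is ISS on every plant in the class, and the error converges exponentially in the absence of perturbations.

No fixed finite bank of the type in [1], [2] has this property. For $n=1$, take $\dot x=bx$ with $b$ larger than every gain in the bank, no perturbations, and a common nonzero initial error. All modes then diverge, with or without resets.

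## VIII. Conclusion

Under the two assumptions of [1], the existence of a robust gain is enough to construct an ISS multi-observer, and neither the gain nor its decay rate has to be known. Two modes are necessary and sufficient for a plant-independent supervisor.

The constants in our proof grow rapidly with the position of the first suitable gain in the library. Our bound on the recovery time after a late perturbation also grows with the trial lengths. We do not know whether this last effect, or the logarithmic factor in (13), can be removed.

## Appendix

In the proofs, $C$ denotes a constant that may change from line to line. It depends only on the data in Assumptions 1 and 2, the library, $\nu$, $\lambda_1$, $\lambda_2$, $\varepsilon$ and $(T_m)$.

**Proof of Lemma 1.** Apply (4) with $d=(L_k-L_\star)(y-\hat y_k)$, and let
$$c_\star:=\gamma\big(\|L_\star\|^2/\lambda_1+1/\lambda_2\big).$$
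The Cauchy–Schwarz inequality and (6) give $\gamma|d|^2\le c_\star(\dot\eta_k+\nu\eta_k)$. Hence $\dot V_k\le-\alpha V_k+\psi+c_\star(\dot\eta_k+\nu\eta_k)$, which is (14). Integrating,
$$V_k(t)\le e^{-\alpha(t-s)}V_k(s)+c_\star\Big(1+\frac\nu\alpha\Big)\max_{[s,t]}\eta_k+\frac1\alpha\|\psi\|_{[s,t]},$$
which gives (15).

Bounding $d$ by means of (11) instead, we obtain
$$\dot V_k\le-\big(\alpha-\gamma\delta_1\|L_k-L_\star\|^2\big)V_k+\big(1+\gamma\delta_2\|L_k-L_\star\|^2\big)\psi.\tag{18}$$
In particular, by (3), a mode with a bounded gain cannot escape in finite time.

Choose $i_\star$ such that $\gamma\delta_1\|\Lambda_{i_\star}-L_\star\|^2\le\alpha/2$. For $L_k\in\{\Lambda_{i_\star},L_\star\}$, relations (18), (6) and (11) give
$$\dot V_k\le-\tfrac\alpha2V_k+C\psi,\qquad \dot\eta_k\le-\nu\eta_k+C(V_k+\psi).$$
This linear cascade yields (16) with $a:=\frac12\min\{\alpha/2,\nu\}$ and $K$ large enough. ∎

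**Proof of Proposition 1.** Let
$$p:=2^{i_\star+1},\qquad B:=2K+1,\qquad H:=K\big(K(B+2)+2\big),$$
$$\rho_m:=K^2(2H+1)\,T_m\,e^{-aT_m/2}.$$
Then $\rho_m\le Ce^{-aT_m/4}$. Fix $m_0\ge1$ such that $\rho_m\le1$ and $T_m\ge2K(K+1)$ for all $m\ge m_0$.

*Step 1: barriers.* Call $b\in\mathbb Z$ a *barrier* if $\Gamma_b=\Lambda_{i_\star}$ and $\kappa_b>H$. Let $\Theta$ be the set of the corresponding thresholds $\theta_{b-1}$.

The first condition holds for at least one of any $p$ consecutive integers, and the second fails for only finitely many integers. Hence there is $D$ such that any $D$ consecutive integers contain a barrier. Define
$$F(s):=\min\{\vartheta\in\Theta:\vartheta>s\}\quad(s>0),\qquad F(0):=0 .$$
If $j=\ell(s)$, there is a barrier $b\in[j+1,j+D]$, and therefore
$$s<F(s)\le\theta_{b-1}\le s\,\kappa_{|j|+D}^{\,D}.$$
Since all $\kappa_i\ge2$, we have $|j|\le1+|\log_2s|$. Thus $F$ is almost linear.

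*Step 2: the safeguard mode does not cross a barrier between handovers.* For $\vartheta=\theta_{b-1}\in\Theta$, say that the scheme is *$\vartheta$-ready* at $t_m$ if
$$\mu(t_m)<\vartheta\qquad\text{and}\qquad V_1(t_m)\le B\vartheta .$$
Suppose this holds. We claim that, until the next handover and as long as $\psi\le\vartheta$ almost everywhere,
$$Z_1\le H\vartheta\qquad\text{and}\qquad\mu\le H\vartheta.\tag{19}$$

Until $\mu$ reaches $\vartheta$, we have $\eta_1\le\vartheta$, so (15) gives $Z_1\le(K(B+2)+1)\vartheta$. From that time on, the gain (8) equals $\Lambda_{i_\star}$ as long as $\mu<\theta_b$. Then (16) gives $Z_1\le H\vartheta$, and hence $\mu\le H\vartheta<\theta_b$. By continuity, $\mu$ cannot reach $\theta_b$, which proves the claim.

At the start of any trial, the scheme is $\vartheta$-ready for some $\vartheta\in\Theta$ that also bounds $\psi$ on that trial. So $\ell(\mu)$ is nondecreasing and bounded on the trial, and $L_1$ changes finitely many times. Together with (18) and Carathéodory's existence theorem, this proves the first assertion of the proposition.

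*Step 3: the effect of a trial.* Let $\Psi_m:=\|\psi\|_{[t_m,t_{m+1}]}$. Suppose that (19) holds during trial $m$ and that $\Psi_m\le\vartheta$. We claim that
$$V_1(t_{m+1})\le K\big(\mu(t_{m+1})+\Psi_m\big)+\rho_m\vartheta.\tag{20}$$

If there is no handover, this follows from (15) for mode 1 on the trial, because $KHe^{-aT_m}\le\rho_m$.

If there is a handover, then $P_m\le T_mH\vartheta$ by (9). Since $V_2(t_m)=V_1(t_m)\le H\vartheta$, inequality (15) on the first half of the trial gives
$$V_2(t_m+T_m/2)\le K(H+T_mH+1)\vartheta\le K(2H+1)T_m\vartheta .$$
Applying (15) on the second half, we get $V_2(t_{m+1}^-)\le\rho_m\vartheta+K(Q_m+\Psi_m)$. This is (20), since $\mu(t_{m+1})=Q_m$.

At a handover we also have $\ell(Q_m)<\ell(\mu(t_{m+1}^-))\le b$, so $\mu(t_{m+1})<\vartheta$. If $m\ge m_0$, then (20) gives $V_1(t_{m+1})\le B\vartheta$, and the scheme is $\vartheta$-ready again. By induction over the handovers, we obtain the following invariance property.

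**(I)** *If the scheme is $\vartheta$-ready at $t_m$ with $m\ge m_0$, and $\|\psi\|_{[t_m,t]}\le\vartheta$, then (19) holds on $[t_m,t]$.*

*Step 4: a global bound.* Fix $t\in[t_n,t_{n+1})$ and let $\Psi:=\|\psi\|_{[0,t]}$. For $m\le\min\{m_0,n\}$, set $\vartheta_m:=F(U(t_m)+\Psi)$. The scheme is $\vartheta_m$-ready at $t_m$.

For $m<\min\{m_0,n\}$, inequalities (19) and (20) give $U(t_{m+1})+\Psi\le C\vartheta_m$, because a handover lowers $\mu$ and $(\rho_m)$ is bounded. Hence $\vartheta_{m+1}\le F(C\vartheta_m)$.

Let $\vartheta$ be the largest of these $\vartheta_m$. The recursion has at most $m_0$ steps, so there is an almost linear $G_1$, independent of the solution and of $t$, such that
$$\Psi\le\vartheta\le G_1\big(U(0)+\Psi\big).\tag{21}$$
By Step 2 on the trials before $m_0$, and by (I) afterwards, (19) holds on all of $[0,t]$ with this $\vartheta$.

*Step 5: descent.* Suppose that $n\ge m_0+p$. By (5), there is $m\in[n-p,n-1]$ with $\Gamma_m=\Lambda_{i_\star}$. Let
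$$\Psi':=\|\psi\|_{[t_{n-p-1},t]},\qquad \rho:=\sup_{i\ge n-p-1}\rho_i,\qquad S:=K\Psi'+\rho\vartheta,$$
and write $\mu^-:=\mu(t_{m+1}^-)$, so that $\mu^-\ge\mu(t_m)$.

Inequality (20) for trial $m-1$ gives
$$Z_2(t_m)=Z_1(t_m)\le(K+1)\mu^-+K\Psi'+\rho\vartheta .$$
We also have $Z_2(t_m)\le H\vartheta$. Using (16) for mode 2 with these two bounds, respectively, we obtain
$$P_m\le K(K+1)(\mu^-+S),\qquad Q_m\le K\big(e^{-aT_m/2}H\vartheta+\Psi'\big)\le S .$$

There are three cases.

- If a handover occurs, then $\mu(t_{m+1})=Q_m\le S$.
- If the first test in (9) fails, then $2K(K+1)\mu^-\le T_m\mu^-<P_m$. Hence $\mu(t_{m+1})=\mu^-<S$.
- If the second test fails, then $\ell(\mu(t_{m+1}))\le\ell(Q_m)\le\ell(S)$.

In all cases, $\mu(t_{m+1})<\theta_{\ell(S)}\le F(S)$. Inequality (20) for trial $m$ then gives
$$V_1(t_{m+1})\le K\mu(t_{m+1})+S\le BF(S).$$
The scheme is thus $F(S)$-ready at $t_{m+1}$. Since $\Psi'\le F(S)$, property (I) yields
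$$U(t)\le2HF\big(K\Psi'+\rho\vartheta\big).\tag{22}$$

*Step 6: conclusion.* For $n\ge m_0+p$, set $\omega(t):=e^{-aT_{n-p-1}/4}$ and $s(t):=t_{n-p-1}$, so that $\rho\le C\omega(t)$. For smaller $n$, set $\omega(t):=1$ and $s(t):=0$, and use the bound $U(t)\le2H\vartheta$ from Step 4. By (21) and (22), estimate (17) holds with
$$G(s):=2H\big(F(Cs)+G_1(s)\big).$$
If $T_m=2^m$, then $t<2^{n+1}$, so $T_{n-p-1}>2^{-p-2}t$ for $n\ge m_0+p$. Thus $\omega$ decays exponentially. ∎

**Proof of Theorem 1.** We trace the pair $(\hat x_k(t),\eta_k(t))$ backward in time, passing at each overwrite to the mode it was copied from. This defines a continuous path, which we call its *ancestry*. Inequalities (14) and (18) hold along this path.

*Item (i).* Modes 1 and 2 are covered by Proposition 1. Follow the ancestry of an optional mode back until it reaches mode 1 or time 0. By (18), the $V_k$, $k\in\mathcal M$, are bounded on each trial, regardless of the number of jumps. By (6) and (11), so are $\eta_k$ and $|\dot\eta_k|$. The $\eta_k$ are also bounded away from zero there.

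Every overwrite of an optional mode leaves $\eta_k\le\mu$, and $\mu$ is nondecreasing within a trial. Between two applications of rule 3 to mode $k$ in trial $m$, the variable $\eta_k$ must therefore increase along the flow by at least $\mu(t_m)>0$. So rule 3 is applied finitely often in each trial.

Between these applications, two consecutive switches of $\sigma$ require the ratio $\min_{k\in\mathcal M}\eta_k/\eta_\sigma$ to move from $1$ to $\varepsilon$, which it does at a bounded rate. Hence jumps do not accumulate, and (i) follows.

*The safeguard mode.* Let $\Psi:=\|\psi\|_{[0,t]}$ and $Z_0:=\max_iZ_i(0)\ge U(0)$. Monotonicity gives $G(s+s')\le G(2s)+G(2s')$, so (17) implies
$$U(t)\le G\big(2\omega(t)G(2Z_0)\big)+G\big(4G(2\Psi)\big).$$
The last term is almost linear in $\Psi$, hence at most $C\chi(\Psi)$.

With $q:=2G(2Z_0)$, the first term is at most $C\,\omega\zeta(\omega)^C\,q\zeta(q)^C$. Now $\omega\zeta(\omega)^C$ is bounded by a multiple of $\sqrt\omega$ on $(0,1]$, and $q\zeta(q)^C$ is bounded by a multiple of $\chi(Z_0)$. Therefore
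$$Z_1(t)\le U(t)\le C\sqrt{\omega(t)}\,\chi(Z_0)+C\chi(\Psi).\tag{23}$$
If $\psi$ is bounded, then (17), the bound $G\le C\chi$ and the continuity of $\chi$ also give $\limsup U\le C\chi(\limsup\psi)$.

*The case $r=0$, $\nu\le\alpha$.* The last term in (14) is nonpositive. Integrating along the whole ancestry gives, for every $k$,
$$V_k(t)\le c_\star\eta_k(t)+e^{-\alpha t}Z_0+\int_0^te^{-\alpha(t-\tau)}\psi(\tau)\,d\tau.\tag{24}$$
Moreover, $\eta_\sigma\le U/\varepsilon$ by (10).

*The case $r=1$.* For $k\ge3$, follow the ancestry back only until it reaches mode 1 or time 0. By (10), the cost along this part is at most $2\mu\le2U$. Integrating (14) gives
$$\begin{aligned}Z_k(t)\le{}&2(1+c_\star)U(t)+e^{-\alpha t}Z_0+\sup_{\tau\le t}e^{-\alpha(t-\tau)}U(\tau)\\&+\int_0^te^{-\alpha(t-\tau)}\big(\psi(\tau)+2c_\star\nu U(\tau)\big)\,d\tau .\end{aligned}\tag{25}$$

*Items (ii)–(iv).* Insert (23) into (24) or (25), and split $[0,t]$ at $t/2$. This proves (13), where $\varpi$ is any continuous function decreasing to zero that dominates $\max\{\sqrt{\omega(t/2)},e^{-\alpha t/4}\}$ up to a constant factor. When $T_m=2^m$, it can be taken exponential. Taking upper limits in the same inequalities proves (iv).

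Finally, let $\pi(s):=2\underline\alpha^{-1}(s)+2s$. By (3) and (13), estimate (12) holds with
$$\beta_U(s,t):=\pi\big(2C\varpi(t)\chi(\overline\alpha(s)+s)\big),\qquad \gamma_U(s):=\pi\big(2C\chi(\psi_1(s)+\psi_2(s)+s^2)\big).\qquad∎$$

**Proof of Theorem 2.** Let $\operatorname{sat}$ denote saturation to $[-1,1]$. For an integer $m\ge2$, let $q_m(x):=\min\{1,\max\{0,x-m+1\}\}$ and consider
$$\Sigma_m:\quad\dot x=-x+m\,q_m(x),\qquad y=\operatorname{sat}(x)+q_m(x)+w.$$
Let $\Sigma_\infty$ be the plant $\dot x=-x$, $y=\operatorname{sat}(x)+w$. In each case, $f_o$ is the plant vector field plus the injection.

For $\Sigma_m$ with $L_\star=m$, the perturbed error satisfies
$$\dot e=-e-m\big(\operatorname{sat}(x)-\operatorname{sat}(\hat x)\big)-mw-d .$$
Since $\operatorname{sat}$ is nondecreasing, $V=e^2$ satisfies $\dot V\le-V+2m^2w^2+2d^2$. Thus Assumption 1 holds. It also holds for $\Sigma_\infty$, with $L_\star=0$ and the same $V$. The output maps are globally Lipschitz, so Assumption 2 holds for all these plants.

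Run the supervisor on $\Sigma_\infty$ with $x\equiv0$ and $w\equiv2$, so that $y\equiv2$. Suppose that some solution on $\mathbb R_{\ge0}$ satisfies $|\hat x_k(t)|\le M$ for all $k$ and $t$. Choose $m\ge M+2$.

The maps $f_o$ and $h(\cdot,0)$ of $\Sigma_m$ and $\Sigma_\infty$ agree for states in $[-M,M]$. Moreover, $x\equiv m$ is a solution of $\Sigma_m$, and with $w\equiv0$ it also produces $y\equiv2$. The same mode trajectories and supervisor decisions therefore form an unperturbed solution for $\Sigma_m$. Along it, $|e_\sigma(t)|\ge m-M\ge2$ for all $t$, which contradicts the hypothesis. ∎
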